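# Frozen Time Zones: Sketches for Monotone Predicates Slide over Randomly Timed Streams in Quadratic Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sliding sketch framework of Gou et al. resets the parts of a sketch at staggered times, with the aim of moving a broad class of sketches from fixed windows to sliding windows. For adversarial arrival times, no general space-efficient transformation exists. We prove that one exists for time-based windows when arrival times are random: either an arbitrary multiset receives independent uniform timestamps, or keys arrive as Poisson processes with unknown constant rates.

Take any $S$-bit one-pass algorithm that decides a monotone predicate on a fixed window. Then $d$ staggered copies decide it on the exact sliding window, and the error probability at each query time grows by at most $\sqrt{1.5S/d}$. So $O(S^2/\delta^2)$ bits suffice for extra error $\delta$. For some monotone predicates, every algorithm needs this much space up to logarithmic factors.

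For arbitrary predicates on Poisson streams, staggered copies match any $M$-bit sliding-window algorithm of error $\delta$, using $O(M^2/\delta^2)$ bits and error $4\delta$. For monotone homogeneous functions that have worst-case sketches, we also handle adversarial streams with independently perturbed timestamps, at some loss in approximation ratio. The main tool is an inequality showing that monotone functions computable with little memory in random order are noise stable.

## KEYWORDS

data stream, sliding window, sketch, random order, noise stability

## 1 INTRODUCTION

### 1.1 Background and Motivations

Most sketches summarize a fixed period of a stream, while applications usually ask about the last $N$ time units. Gou et al. [1] proposed one framework to close this gap. A scanning pointer resets buckets one after another, so that different buckets live in different "time zones". Each bucket records a period that differs from the true window by a "jet lag". The framework worked well in experiments on five sketches, including two that are not linear and cannot delete items.

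This raises a basic question. **When does a sketch for a fixed window automatically give a sketch for the exact sliding window, and at what cost?**

In the worst case the answer is discouraging. The maximum takes one word in a fixed window and linear space in a sliding window [2]. The hard instance, however, places every item at a carefully chosen time. We show that for monotone queries such control over time is essential.

### 1.2 Prior Art and Their Limitations

The accuracy theorems of [1] treat three particular sketches. They compare the output with the truth on a longer or shorter window. Algorithms with slack [8] also change the window. Neither says how often the output is right for the window that was asked about.

General reductions for the exact window need structure in the query. Exponential histograms [2] need weak additivity, and smooth histograms [3] need smoothness. Almost-smooth histograms [4] cover monotone subadditive functions and lose a factor $2$. Difference estimators [5] and online coresets [6] must be constructed for the problem at hand. No worst-case reduction can cover all monotone predicates (Section 7.3). We know of no earlier reduction that does so under random arrival times.

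### 1.3 Proposed Solution

We keep $d$ copies of the given sketch in $d$ time zones. When a copy has read a period of length exactly $N$, we freeze it. Queries are answered from the most recently frozen copy. This is the familiar hopping window [9, 10], and our contribution is its analysis.

The frozen window and the true window differ in about a $1/d$ fraction of their items. For a general monotone predicate, such a change can make the two answers almost independent [17, 18]. We prove that this cannot happen if the predicate has a sketch with far fewer than $d$ bits. The existence of a small sketch is itself the reason that jet lag is harmless. The proof uses nothing about the sketch except its number of states.

### 1.4 Key Contribution

All probability guarantees hold at each fixed query time.

1. **A general reduction** (Theorems 1 and 2). For time-based windows on randomly timed streams, any $S$-bit sketch for a monotone predicate gives a sliding-window algorithm with $O(S^2/\delta^2)$ bits and extra error $\delta$. For monotone numerical queries of bounded range, the approximation ratio is preserved up to $1+O(\varepsilon)$, with a further factor in space depending on $\varepsilon$ and the range.
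2. **A nearly matching lower bound** (Theorem 4). On Poisson streams, some monotone predicates with $S$-bit sketches need $\Omega\big(S^2/(\delta^2\log^2(S/\delta))\big)$ bits in sliding windows, whatever algorithm is used.
3. **Universality** (Theorem 5). On Poisson streams, if any $M$-bit algorithm decides a predicate in sliding windows with error $\delta$, then time zones decide it with $O(M^2/\delta^2)$ bits and error $4\delta$. The predicate need not be monotone.
4. **Non-stationary streams** (Theorem 3). For monotone homogeneous functions with worst-case sketches, the same framework handles adversarial streams whose timestamps are independently perturbed. It preserves $(1+\varepsilon)$-approximation schemes, and it preserves exact answers for functions that ignore multiplicities.

## 2 RELATED WORK

### 2.1 Models of Streams and Windows

Braverman, Ostrovsky and Roytman [7] give a worst-case zero-one law in sliding windows for sums of a monotone function of the frequencies. Random arrival order goes back to Munro and Paterson [11], and its communication complexity is developed in [12]. Our perturbed model follows the idea of smoothed analysis [13]. A different recent departure from the worst case supplies sliding-window algorithms with learned predictions [24].

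### 2.2 Noise Stability and Sources of the Techniques

Benjamini, Kalai and Schramm [14] began the systematic study of noise sensitivity. Peres [15] proved an $O(\sqrt\eta)$ bound for halfspaces at noise rate $\eta$. O'Donnell and Servedio [16] bounded the total influence of a monotone function by the square root of its decision-tree depth. Corollary 1 is a statement of the same kind with memory as the resource. We have not seen it before.

Several ingredients are borrowed. Lemma 1 combines differential subordination of martingales [19] with a standard exponential supermartingale [20]. Lemma 2 is an instance of the tensorization of maximal correlation [21]. Lemma 3 adapts the information argument for gap-$\ell_\infty$ [22]. The hard predicate in Theorem 4 is a pairwise independent variant of Talagrand's random monotone DNF [17, 18].

## 3 PROBLEM DEFINITION

### 3.1 Definitions of Data Streams

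An item has a key from a finite universe $U$ and a real timestamp. The window length is $N$.

**Definition 1. Randomly timed stream.** An adversary chooses a finite multiset of keys and a horizon $H\ge 2N$. Each element receives an independent uniform timestamp in $(0,H]$.

**Definition 2. Stationary stream.** Each key arrives according to an independent Poisson process with its own constant rate.

Restrict a stationary stream to an interval and condition on the multiset of keys in it. The timestamps are then independent and uniform. Our algorithm knows neither the multiset nor the rates.

**Definition 3. $(\sigma,D)$-smooth stream.** Let $0<\sigma\le1$ and $D\ge0$. An adversary chooses finitely many flows. A flow is a finite collection of items at fixed offsets in $[0,D]$ from the flow's start time. The start times are independent. Each has a positive density on $\mathbb R$ whose natural logarithm is $1/(\sigma N)$-Lipschitz.

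For example, take any stream and add independent Laplace noise of scale $\sigma N$ to every timestamp. The result is $(\sigma,0)$-smooth.

### 3.2 Definitions of Sliding Windows

**Definition 4. Sliding window.** The window at time $T$ is $W_T=(T-N,T]$. Its frequency vector is $f_T\in\mathbb N^U$. Query times satisfy $T\ge N$, and also $T\le H$ for a randomly timed stream.

Windows are time-based unless we say otherwise. An $M$-bit algorithm has at most $2^M$ states. It may read the clock and a random string $\omega$, which are not counted in its memory.

### 3.3 Definitions of Stream Processing Tasks

A function $g$ on $\mathbb N^U$ is *monotone* if $f\le f'$ coordinatewise implies $g(f)\le g(f')$. A *predicate* is a function with values in $\{0,1\}$. A number $a$ is an *$\alpha$-approximation* of $g(f)$ if $g(f)/\alpha\le a\le g(f)$.

**Definition 5. Loss and potential.** A task is given by a loss $\ell(a,f)\ge0$ for answering $a$ when the vector is $f$. A function $G$ is a *potential* for the task if
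$$|\ell(a,f')-\ell(a,f)|\le G(f')-G(f)\qquad\text{for all } a \text{ and all } f\le f'.$$

Table 1 gives examples, including the three tasks of [1]. Each entry follows from the triangle inequality.

**Table 1: Tasks and potentials.** Here $\mathrm{HH}_\theta(f)=\{x:f_x\ge\theta\}$.

| Task | Loss | Potential |
|---|---|---|
| Monotone predicate $F$ | $1$ if $a\ne F(f)$, else $0$ | $F(f)$ |
| Frequencies | $\lVert a-f\rVert_1$ | $\lVert f\rVert_1$ |
| Heavy hitters (membership if $\theta=1$) | size of $a\,\triangle\,\mathrm{HH}_\theta(f)$ | size of $\mathrm{HH}_\theta(f)$ |

Mutual information is measured in bits. We use the chain rule and Pinsker's inequality. We also use that $\sum_i I(Y;X_i\mid V)\le I(Y;X\mid V)$ when the $X_i$ are independent given $V$.

## 4 FROZEN TIME ZONES: BASIC VERSION

### 4.1 A Common Sketch Model

An *$S$-bit sketch*, with $S\ge1$, is any one-pass algorithm with at most $2^S$ states that reads one period of length $N$ and then answers. It may be randomized, and it may see the time elapsed since it started. It need not be linear or mergeable, and its state may depend on the order of the items. This includes every sketch used in [1].

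### 4.2 The Frozen Time Zone Model

**Data Structure.** There are $d$ zones and one register, each holding a sketch state. Put $\Delta=N/d$.

**Update Operation.** Insert the arriving item into every zone that has been started.

**Scanning Operation.** At time $j\Delta$, for $j=0,1,2,\dots$, visit zone $j\bmod d$. If $j\ge d$, this zone has read exactly $W_{j\Delta}$, and its state is copied to the register. Then restart the zone.

**Query Operation.** Return the answer given by the state in the register.

### 4.3 The Analysis of the Model

At time $T$ the register describes $W_{T'}$, where $T'$ is the time of the last scan. We call $s=T-T'\in[0,\Delta)$ the *jet lag*. It matters that the frozen window has the correct length.

**Example 1.** One key arrives at rate $\lambda$, and the predicate asks whether its frequency is at least $\lambda N$. Suppose we answer from a window that is too long by a fixed $s>0$, as in the sum strategy of [1]. As $\lambda\to\infty$ the answer is almost always "yes", so the error tends to $1/2$. By Theorem 2, frozen zones reach error $\delta$ with $d=O(\delta^{-2}\log(\lambda N))$.

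The general proof compares two facts about the items that have left the window since time $T'$. They are a random $s/N$ fraction of the frozen window, so they explain at most an $s/N$ fraction of the variance of $G$. They also reach the answer only through one of $2^S$ states. Monotonicity lets a single martingale control the effect of all these states at once.

## 5 OPTIMIZATION FOR MERGEABLE SKETCHES

Suppose the state for a union of periods can be computed exactly from the states for the periods. This holds for the Bloom filter, the CM sketch and the Count sketch. Then each zone can store a single period of length $\Delta$, and an arriving item updates only the newest zone. A scan merges the $d$ zones into the register and clears the oldest one. The register is the same as in the basic version, so all guarantees are unchanged.

## 6 MATHEMATICAL ANALYSIS

### 6.1 Analysis of Memory and Time Cost

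The framework uses $(d+1)S$ bits. Only the distribution of each single copy matters below, so a hash seed can be shared and stored once. A query costs one sketch query. An arrival costs $d$ sketch updates in the basic version. In the version of Section 5 it costs one update, and each scan costs $d-1$ merges.

### 6.2 Analysis of the Jet Lag

**Theorem 1.** *Let the stream be randomly timed or stationary, and let $\ell$ be a loss with potential $G$. Let $T'$ and $T=T'+s$ be query times with $0\le s<N$. If $a$ is the answer of an $S$-bit sketch run on $W_{T'}$, then*
$$\mathbb E\,\ell(a,f_T)\le \mathbb E\,\ell(a,f_{T'})+\sqrt{6\,S\cdot\frac sN\cdot\operatorname{Var}G(f_{T'})}.$$

#### 6.2.1 One martingale for all states

For a function $\varphi$ on $\{-1,1\}^k$, write $\partial_i\varphi(\xi)=\frac12\big(\varphi(\xi^{i\to1})-\varphi(\xi^{i\to-1})\big)$.

**Lemma 1.** *Let $\xi$ be uniform on $\{-1,1\}^k$, and let $\varphi_1,\dots,\varphi_m$ have mean zero. Suppose that $|\partial_i\varphi_y|\le\partial_i\psi$ everywhere, for all $i$ and $y$. Then*
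$$\mathbb E\max_y\varphi_y(\xi)\le\sqrt{2\ln m\cdot\operatorname{Var}\psi}.$$

*Proof.* Put $c_{y,i}=\mathbb E[\partial_i\varphi_y\mid\xi_{<i}]$ and $c_i=\mathbb E[\partial_i\psi\mid\xi_{<i}]$. Revealing the coordinates in order gives
$$\varphi_y=\sum_i\xi_ic_{y,i},\qquad \psi-\mathbb E\psi=\sum_i\xi_ic_i .$$
The hypothesis gives $|c_{y,i}|\le c_i$. Let $Q=\sum_ic_i^2$. Martingale differences are orthogonal, so $\mathbb EQ=\operatorname{Var}\psi$.

For $\lambda>0$,
$$\mathbb E\big[e^{\lambda\xi_ic_{y,i}}\mid\xi_{<i}\big]=\cosh(\lambda c_{y,i})\le e^{\lambda^2c_i^2/2}.$$
Since $c_i$ depends only on $\xi_{<i}$, iterating gives $\mathbb E\exp(\lambda\varphi_y-\lambda^2Q/2)\le1$ for every $y$. The variable $Q$ is the same for all $y$. By Jensen's inequality,
$$\exp\Big(\lambda\,\mathbb E\max_y\varphi_y-\tfrac{\lambda^2}{2}\mathbb EQ\Big)\le\sum_y\mathbb E\exp\Big(\lambda\varphi_y-\tfrac{\lambda^2}{2}Q\Big)\le m .$$
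Hence $\mathbb E\max_y\varphi_y\le(\ln m)/\lambda+\lambda\operatorname{Var}\psi/2$. Take the infimum over $\lambda$. □

#### 6.2.2 The variance explained by the boundary

Consider a randomly timed stream with timestamps $t_1,\dots,t_n$, and let $0<s<N$. Define
$$I_{\rm out}=(T'-N,\,T-N],\qquad I_{\rm mid}=(T-N,\,T'],\qquad I_{\rm in}=(T',\,T].$$
Then $W_{T'}=I_{\rm out}\cup I_{\rm mid}$ and $W_T=I_{\rm mid}\cup I_{\rm in}$. Let the label $o_i$ record whether $t_i$ lies in $I_{\rm out}$, in $I_{\rm in}$, or in neither.

**Lemma 2.** $\operatorname{Var}\mathbb E[G(f_{T'})\mid o_1,\dots,o_n]\le\frac sN\operatorname{Var}G(f_{T'})$.

*Proof.* Put $p=N/H\le1/2$ and $b=s/H<p$. Let $z_i$ indicate that $t_i\in W_{T'}$. For the three labels, $\mathbb E[z_i-p\mid o_i]$ equals $1-p$, $-p$ and $-b(1-2p)/(1-2b)$. These occur with probabilities $b$, $b$ and $1-2b$. So its second moment is
$$b(1-p)^2+bp^2+\frac{b^2(1-2p)^2}{1-2b}\le b\big[(1-p)^2+p^2+p(1-2p)\big]=b(1-p).$$

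Let $\chi_i=(z_i-p)/\sqrt{p(1-p)}$ and $\zeta_i=\mathbb E[\chi_i\mid o_i]$. The $\zeta_i$ are independent and have mean zero. Their common variance $\rho$ is at most $b/p=s/N<1$.

The variable $G(f_{T'})$ is a function of the $z_i$, so it has an orthonormal expansion $\sum_J\hat G_J\prod_{i\in J}\chi_i$. Its conditional expectation given the labels is $\sum_J\hat G_J\prod_{i\in J}\zeta_i$. This has variance
$$\sum_{J\ne\emptyset}\rho^{|J|}\hat G_J^2\le\rho\operatorname{Var}G(f_{T'}).\qquad\square$$

#### 6.2.3 Proof of Theorem 1

The case $s=0$ is trivial, so let $s>0$. First suppose the stream is randomly timed.

Let $A$ be the set of elements in $I_{\rm out}\cup I_{\rm in}$. Condition on $A$ and on the coins $\omega$. For $i\in A$, put $\xi_i=1$ if $t_i\in I_{\rm out}$ and $\xi_i=-1$ otherwise. The two intervals have equal length, so $\xi$ is uniform on $\{-1,1\}^A$.

Let $R=(t_i)_{i\notin A}$, and let $u(R)$ be the frequency vector of $I_{\rm mid}$. Let $v(\xi)$ be the frequency vector of the elements with $\xi_i=1$. Then
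$$f_{T'}=u(R)+v(\xi),\qquad f_T=u(R)+v(-\xi).$$

Let $Y$ be the state of the sketch at the end of $I_{\rm out}$. The answer is a function $a(Y,R)$. The pair $(\xi,Y)$ depends only on $(t_i)_{i\in A}$, so it is independent of $R$. For each state $y$ define
$$\varphi_y(\xi)=\mathbb E_R\Big[\ell\big(a(y,R),\,u(R)+v(-\xi)\big)-\ell\big(a(y,R),\,u(R)+v(\xi)\big)\Big].$$
By independence, the conditional expectation of $\ell(a,f_T)-\ell(a,f_{T'})$ is $\mathbb E\,\varphi_Y(\xi)$. Each $\varphi_y$ is odd, so it has mean zero.

Define $h(\xi)=\mathbb E_R\,G(u(R)+v(\xi))$ and $\psi(\xi)=h(\xi)-h(-\xi)$. Changing $\xi_i$ from $-1$ to $1$ adds one item to $v(\xi)$ and removes one from $v(-\xi)$. Apply Definition 5 to each of the two terms of $\varphi_y$, with the answer $a(y,R)$ held fixed. This gives $|\partial_i\varphi_y|\le\partial_i\psi$. Also $\operatorname{Var}\psi\le4\operatorname{Var}h$. By Lemma 1,
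$$\mathbb E\,\varphi_Y(\xi)\le\mathbb E\max_y\varphi_y(\xi)\le\sqrt{8\ln2\cdot S\cdot\operatorname{Var}_\xi h}.$$

Now $h(\xi)=\mathbb E[G(f_{T'})\mid A,\xi]$, and $(A,\xi)$ carries the same information as the labels. The law of total variance and Lemma 2 give
$$\mathbb E_A\operatorname{Var}_\xi h\le\frac sN\operatorname{Var}G(f_{T'}).$$
Average over $A$ and $\omega$, using concavity of the square root and $8\ln2<6$. This proves the theorem for randomly timed streams.

For a stationary stream, condition on the multiset of keys in $(T'-N,T'+N]$ and apply the result with $H=2N$. The expected conditional variance of $G(f_{T'})$ is at most its variance. Concavity finishes the proof. □

### 6.3 Analysis of the Accuracy

#### 6.3.1 Randomly timed and stationary streams

**Theorem 2.** *Let the stream be randomly timed or stationary, and let $0<\delta<1$. The following hold at every query time.*

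*(a) Suppose an $S$-bit sketch decides a monotone predicate on a fixed window of this stream with error probability $\delta_0$. Then the framework decides it on $W_T$ with error probability at most $\delta_0+\sqrt{1.5S/d}$. In particular, $O(S^2/\delta^2)$ bits give error at most $\delta_0+\delta$.*

*(b) Let $g$ be monotone with values in $\{0\}\cup[1,\Lambda]$, where $\Lambda\ge2$, and let $0<\varepsilon\le1$. Suppose an $S$-bit sketch $\alpha$-approximates $g$ on a fixed window of this stream with probability at least $1-\delta_0$. With $O(S^2\varepsilon^{-2}\delta^{-2}\log^2\Lambda)$ bits, the framework returns $a$ satisfying*
$$\frac{g(f_T)}{\alpha(1+\varepsilon)}\le a\le(1+\varepsilon)\,g(f_T)$$
*with probability at least $1-\delta_0-\delta$.*

*Proof.* The jet lag satisfies $s/N<1/d$. For (a), apply Theorem 1 with $G=F$, whose variance is at most $1/4$.

For (b), define the level $G(f)$ to be $0$ if $g(f)=0$, and $1+\lfloor\log_{1+\varepsilon}g(f)\rfloor$ otherwise. Put $\ell(a,f)=0$ if $a$ is an $\alpha$-approximation of $g(f')$ for some $f'$ on the same level as $f$. Put $\ell(a,f)=1$ otherwise.

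The loss depends on $f$ only through its level, and the level is monotone and integer-valued. So $G$ is a potential, with variance $O(\varepsilon^{-2}\log^2\Lambda)$. The expected loss on the frozen window is at most $\delta_0$. Zero loss on $f_T$ implies the displayed bounds. Apply Theorem 1 with $d=\Theta(S\varepsilon^{-2}\delta^{-2}\log^2\Lambda)$. □

The sketch needs to be accurate only on the given random stream. So the theorem also covers sketches that have no worst-case guarantee.

Theorem 1 has a consequence that does not mention windows.

**Corollary 1.** *Let $F:\{0,1\}^n\to\{0,1\}$ be monotone and let $z$ be uniform. Suppose an $S$-bit algorithm reads $\{i:z_i=1\}$ in uniformly random order and computes $F(z)$ with error $\delta_0$. Obtain $z'$ from $z$ by flipping each bit independently with probability $\eta<1$. Then*
$$\Pr[F(z)\ne F(z')]\le2\delta_0+\sqrt{1.5\,S\eta}.$$

*Proof.* Take $n$ distinct keys, $H=2N$, $T'=N$ and $s=\eta N$. Then $(f_{T'},f_T)$ is distributed as $(z,z')$. The answer differs from $F(z)$ with probability $\delta_0$. By Theorem 1, it differs from $F(z')$ with probability at most $\delta_0+\sqrt{1.5S\eta}$. □

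#### 6.3.2 Non-stationary streams and count-based windows

Call $g\ge0$ *homogeneous of degree $\beta\ge0$* if $g(cf)=c^\beta g(f)$ for all positive integers $c$. Norms have degree $1$. Functions that ignore multiplicities have degree $0$.

**Theorem 3.** *Let $g$ be monotone and homogeneous of degree $\beta$. Let $B\ge1$ be an integer. Suppose an $S$-bit sketch $\alpha$-approximates $g$, with failure probability at most $\delta_0\le1/3$, on every input of at most $(B+1)n$ items. Put $\kappa=\alpha(1+1/B)^\beta$. Then at every query time the framework returns $a$ with*
$$g(f_T)/(\alpha\kappa)\le a\le\kappa\, g(f_T),$$
*except with probability at most*

*(a) $\delta_0+\dfrac{156B^2S}{\sigma}\Big(\dfrac1d+\dfrac DN\Big)$, on a $(\sigma,D)$-smooth stream of $n$ items;*

*(b) $\delta_0+26B^2S/d$, for count-based windows of $N$ items, when a fixed multiset of $n$ items arrives in uniformly random order and $d$ divides $N$.*

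For $\beta=1$, $\alpha=1+\varepsilon$ and $B=\lceil1/\varepsilon\rceil$, the answer is within $1\pm O(\varepsilon)$. For $\beta=0$ and $\alpha=B=1$, it is exact. The proof rests on a bound on the number of indispensable parts of a vector.

**Lemma 3.** *Under the assumptions of Theorem 3, let $f=b_1+\dots+b_k$ with $b_j\in\mathbb N^U$ and $\lVert f\rVert_1\le n$. Call $j$ critical if $\kappa\,g(f-b_j)<g(f)$. At most $13B^2S$ indices are critical.*

*Proof.* Let the critical indices be $1,\dots,r$ with $r\ge1$, and let $f_0$ be the sum of the other parts. For $j\le r$, independently choose $Z_j$ uniform in $\{0,\dots,B-1\}$ and then $X_j$ uniform in $\{Z_j,Z_j+1\}$. Feed $\sum_{j\le r}X_jb_j$ to the sketch during the first half of its period. Let $Y$ be the resulting state.

We have $\sum_jI(Y;X_j\mid Z,\omega)\le S$. Fix $j$ whose term is at most $S/r$. Let $P_t$ be the law of $(Y,Z_{-j},\omega)$ given $X_j=t$. Pinsker's inequality gives
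$$\frac1B\sum_{t=0}^{B-1}\mathrm{TV}(P_t,P_{t+1})^2\le 2\ln2\cdot\frac Sr .$$
By the triangle inequality and Cauchy–Schwarz, $\mathrm{TV}(P_0,P_B)\le B\sqrt{2\ln2\cdot S/r}$.

Continue the input with $Bf_0+\sum_{i\le r,\,i\ne j}(B-Z_i)b_i$. This uses only $Z_{-j}$. Every part other than $b_j$ now has multiplicity $B$ or $B+1$.

If $X_j=B$, the final vector is at least $Bf$, so a correct answer is at least $B^\beta g(f)/\alpha$. If $X_j=0$, the final vector is at most $(B+1)(f-b_j)$. A correct answer is then at most $(B+1)^\beta g(f-b_j)<B^\beta g(f)/\alpha$. Hence $\mathrm{TV}(P_0,P_B)\ge1-2\delta_0\ge1/3$, and $r\le18\ln2\cdot B^2S\le13B^2S$. □

*Proof of Theorem 3.* (a) Let $J^+=(T'-N-D,\,T]$ and $J^-=(T-N,\,T'-D]$. Let $f^\pm$ count all items of the flows that start in $J^\pm$. Both $f_{T'}$ and $f_T$ lie between $f^-$ and $f^+$.

Every point $t\in J^+$ is an endpoint of a subinterval of $J^+$ of length $\sigma N/2$. So a start time with density $\mu$ falls in $J^+$ with probability at least
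$$\mu(t)\,\sigma N(1-e^{-1/2})\ge\mu(t)\,\sigma N/3.$$
Its density conditioned on $J^+$ is therefore at most $3/(\sigma N)$. The set $J^+\setminus J^-$ has length at most $2(\Delta+D)$.

Condition on the set of flows that start in $J^+$. Each of them independently starts outside $J^-$ with probability at most $q=6(\Delta+D)/(\sigma N)$. We may assume $q\le1$, since otherwise the claim is trivial. Put $k=\lfloor1/q\rfloor\ge1/(2q)$.

Give these flows independent uniform colors in $\{1,\dots,k\}$, coupled so that every flow starting outside $J^-$ has color $1$. This is possible because $q\le1/k$. Let $b_j$ count the items of color $j$. Then $f^-\ge f^+-b_1$. By symmetry and Lemma 3, index $1$ is critical for $f^+$ with probability at most $13B^2S/k\le26B^2Sq$.

If it is not critical, both $g(f_{T'})$ and $g(f_T)$ lie in $[g(f^+)/\kappa,\ g(f^+)]$. If the frozen copy is also correct, the claimed bounds follow.

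(b) Measure time by position. The case $s=0$ is immediate, so let $s\ge1$. Let $f^+$ and $f^-$ count the items in the union and the intersection of the two windows. Split the $N+s$ positions of the union into $k=\lfloor(N+s)/(2s)\rfloor\ge d/2$ groups of size $2s$ and a remainder. Take the positions outside the intersection as the first group.

Given $f^+$, the $k$ groups are exchangeable. By Lemma 3, the first is critical with probability at most $13B^2S/k\le26B^2S/d$. Conclude as in (a). □

## 7 PERFORMANCE LIMITS

We now compare the framework with all sliding-window algorithms. A competing algorithm may know the arrival rates and use unlimited time and randomness.

### 7.1 Quadratic Space Is Necessary

**Theorem 4.** *There is a constant $c>0$ with the following property. For all integers $w\ge2$ and $n\ge w^2$, there are a monotone predicate $F$ and a stationary stream such that:*

*(i) $F$ has an exact deterministic sketch with $O(w^2\log n)$ bits;*

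*(ii) every sliding-window algorithm with at most $cw^2n$ bits errs with probability at least $cw/\sqrt n$ at some query time.*

For $\delta\le c$, take $n=\lfloor c^2w^2/\delta^2\rfloor$. The sketch fits in $S=\Theta(w^2\log(w/\delta))$ bits. Error below $\delta$ then requires
$$\Omega(w^4/\delta^2)=\Omega\big(S^2/(\delta^2\log^2(S/\delta))\big)$$
bits. So both exponents in Theorem 2(a) are optimal.

*Proof.* We use standard facts about a Poisson variable with integer mean $m\ge1$. Its largest point mass is attained at $m-1$ and at $m$, and lies between $1/(e\sqrt m)$ and $1/\sqrt{2\pi m}$. The variable is at least $m$ with probability at least $1/2$.

**The predicate.** Put $N=n+1$ and $p=\Pr[\mathrm{Poisson}(n)\ge n]\ge1/2$. There are $w^2$ ordinary keys, arranged in $w$ rows of $w$ keys, each arriving at rate $1$. A *term* consists of one key from each row.

Put $c_0=e^{-4}/2$, and choose a power of two $\rho$ with $c_0/2<\rho(wp)^w\le c_0$. There are also *selector* keys $q$, with equal rates that sum to $1/N$. Each selector names a set $C_q$ of terms. For uniform $q$, the events $\{\tau\in C_q\}$ are pairwise independent and have probability $\rho$.

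To construct the selectors, embed the terms in a field of size $2^{O(w\log w)}$ and let $q$ range over all its affine maps. Put $\tau\in C_q$ if the first $\log_2(1/\rho)$ bits of $q(\tau)$ vanish. A selector takes $O(w\log w)$ bits.

Let $F=1$ if the window contains at least two selector occurrences. Also let $F=1$ if it contains a selector $q$ such that all keys of some term in $C_q$ have frequency at least $n$. Otherwise let $F=0$. This predicate is monotone. A sketch stores $w^2$ counters capped at $n$, the first selector, and a flag for a second occurrence. This proves (i).

**A slot that is mostly forgotten.** Take an $M$-bit algorithm, and let $Y$ be its state at time $N$. For $j\le N$, let $X^j$ be the vector of ordinary counts in $(j-1,j]$. Let $\Sigma$ describe the selector arrivals in $(0,N]$. By the chain rule,
$$\sum_jI(Y;X^j\mid X^{>j},\Sigma,\omega)\le M.$$
At least $n/2$ indices satisfy $j-1\ge n/2$. Fix one whose term is at most $2M/n$, and write $X=X^j$.

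We query at $T=N+j-1$. An ordinary key $x$ has window frequency $X_x+R_x$, where $R_x\sim\mathrm{Poisson}(n)$ counts its arrivals in $(j,T]$. Let $\Phi$ denote all arrivals in $(N,T]$. The answer is a function of $(Y,\Phi,\omega)$.

Let $X'$ be an independent copy of $X$. Put $Z=X+X'$ and $V=(Z,X^{>j},\Sigma,\omega)$. Then
$$I(Y;X\mid V)\le I(Y;X,X'\mid X^{>j},\Sigma,\omega)\le2M/n.$$
Given $V$, the $X_x$ are independent, and $X_x$ is a fair bit when $Z_x=1$. Put $\gamma_x=\big|\Pr[X_x=1\mid Y,V]-\frac12\big|$ if $Z_x=1$, and $\gamma_x=0$ otherwise. By Pinsker's inequality,
$$\sum_x\mathbb E\gamma_x^2\le M/n.\tag{1}$$

**Events on which one bit decides the answer.** Let $E_x$ be the event that all of the following hold:

1. $Z_x=1$ and $R_x=n-1$.
2. The window has exactly one selector occurrence $q$, and it arrives after time $N$.
3. Some term $\tau\in C_q$ contains $x$, and $R_y\ge n$ for its other keys $y$.
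4. No other term of $C_q$ has $R_y+Z_y\ge n$ for all its keys $y$.

On $E_x$ we have $F(f_T)=X_x$, because $X\le Z$. The events $E_x$ are disjoint. Indeed, $\tau$ is the only term of $C_q$ whose keys all have $R_y+Z_y\ge n$, and $x$ is its only key with $R_x<n$.

The event $E_x$ is determined by $(V,\Phi)$, and $\Phi$ is independent of $(V,X,Y)$. With $\pi_x=\Pr[E_x\mid V]$, this gives
$$\Pr[\text{error}]\ge\sum_x\mathbb E\big[\pi_x(\tfrac12-\gamma_x)\big].\tag{2}$$

**First moment.** Fix one of the $w^{w-1}$ terms $\tau$ containing $x$. Conditions 1–3 hold for this $\tau$ with probability at least
$$2e^{-2}\cdot\frac1{e\sqrt n}\cdot\frac1{3e}\cdot\rho\,p^{w-1}.$$
Condition on this event. Each key $y$ outside $\tau$ independently has $R_y+Z_y\ge n$ with probability at most $p+2/\sqrt{2\pi n}\le p+1/w$. By pairwise independence, the expected number of terms violating condition 4 is at most
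$$\rho(wp+2)^w\le\rho(wp)^w(1+4/w)^w\le c_0e^4=\tfrac12.$$
So condition 4 holds with conditional probability at least $1/2$. The resulting events are disjoint for different $\tau$, and $\rho(wp)^{w-1}\ge c_0/(2w)$. Hence, for an absolute constant $c_1>0$,
$$\mathbb E\pi_x\ge\frac{2c_1}{w\sqrt n}.\tag{3}$$

**Second moment.** Given $V$, each $R_y$ is a known number plus an independent $\mathrm{Poisson}(j-1)$ variable. Since $j-1\ge n/2$, we have $\Pr[R_x=n-1\mid V]\le1/\sqrt n$.

Put $p_y=\Pr[R_y\ge n\mid V]$, and let $P_i$ be the sum of the $p_y$ in row $i$. A union bound over $\tau$ gives
$$\pi_x\le\frac{\rho}{\sqrt n}\prod_{i:\ x\notin\text{row } i}P_i .$$
The $p_y$ are independent, lie in $[0,1]$ and have mean $p$. So $\mathbb EP_i^2\le(wp)^2+wp\le(wp)^2(1+2/w)$. Therefore
$$(\mathbb E\pi_x^2)^{1/2}\le\frac{e\,\rho(wp)^{w-1}}{\sqrt n}\le\frac1{w\sqrt n}.\tag{4}$$

**Conclusion.** Substitute (1), (3) and (4) into (2), summing over the $w^2$ keys. Cauchy–Schwarz gives
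$$\Pr[\text{error}]\ge\frac{c_1w}{\sqrt n}-\frac{\sqrt M}{n}.$$
If $M\le c_1^2w^2n/4$, this is at least $c_1w/(2\sqrt n)$. Take $c=\min(c_1^2/4,\ c_1/2)$. □

### 7.2 Time Zones Are Universal on Stationary Streams

**Theorem 5.** *Fix a stationary stream and any predicate $F$, monotone or not. Suppose some $M$-bit sliding-window algorithm has error at most $\delta$ at every query time. Then the framework, applied to any sketch for $F$ with fixed-window error $\delta_0$, has error at most $\delta_0+2\delta+\sqrt{M/d}$ at every query time.*

The competing algorithm, run on $(0,N]$, is itself an $M$-bit sketch with error at most $\delta$. So the framework achieves error $4\delta$ with $O(M^2/\delta^2)$ bits.

*Proof.* Let the jet lag be $s$, where we may assume $0<s<N/d$. Cut $(0,N]$ into $\lfloor N/s\rfloor\ge d$ consecutive blocks of length $s$ and a final remainder. Let $X^j$ denote the arrivals in block $j$, and let $X^{>j}$ denote the arrivals in $(js,N]$. Let $Y$ be the competitor's state at time $N$. By the chain rule, some full block satisfies $I(Y;X^j\mid X^{>j},\omega)\le M/d$.

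At time $N+(j-1)s$, the window consists of $X^j$ and the later arrivals $R$. The competitor's answer is a function of $(Y,R,\omega)$. Arrivals in disjoint intervals are independent, so $I(Y,R,\omega;X^j)\le M/d$.

Let $X'$ be an independent copy of $X^j$. By Pinsker's inequality, replacing $X^j$ by $X'$ changes its joint law with $(Y,R,\omega)$ by at most $\sqrt{M/d}$ in total variation. So the answer differs from $F(R+X')$ with probability at most $\delta+\sqrt{M/d}$. Here arrivals are identified with their frequency vectors. Hence
$$\Pr[F(R+X^j)\ne F(R+X')]\le2\delta+\sqrt{M/d}.$$
The pair $(R+X^j,\ R+X')$ has the same law as $(f_{T'},f_T)$. Adding the error $\delta_0$ of the frozen copy proves the theorem. □

### 7.3 The Hypotheses Are Needed

The following standard examples show the role of each assumption in Theorem 2(a).

**Random timing.** Take keys $a_1,\dots,a_m$ and $b_1,\dots,b_m$, with $m$ even. Let $F=1$ if the window contains some $a_i$ and $b_j$ with $i+j>m$. This predicate is monotone, ignores multiplicities and has an $O(\log m)$-bit sketch.

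Given $x\in\{0,1\}^{m/2}$, insert $a_{2k-1+x_k}$ for $k=m/2,\dots,1$ within one window. To recover $x_k$, wait until exactly the items with larger $k$ have expired, and then insert $b_{m+1-2k}$. Now $F=x_k$. The one-way lower bound for indexing [23] gives $\Omega(m)$ bits under adversarial timing. The same example shows that Theorem 3 needs its randomness.

**Monotonicity.** The parity of one key's frequency has an exact one-bit sketch. At rate $\lambda$ and jet lag $1/\lambda$, the frozen answer is wrong with probability $(1-e^{-4})/2>0.49$. By Theorem 5, every sliding-window algorithm with error $0.1$ needs $\Omega(\lambda N)$ bits.

**Time-based windows.** Every predicate on vectors with exactly $N$ items extends to a monotone predicate, and this includes the parity of one key's frequency. So monotonicity alone says nothing about count-based windows. Theorem 3(b) handles them under the added assumptions of homogeneity and a worst-case sketch.

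## 8 CONCLUSION

For time-based windows on randomly timed streams, every small sketch for a monotone predicate yields a small algorithm for the exact sliding window. Staggered restarts are enough to obtain it. Their cost of $O(S^2/\delta^2)$ bits cannot be improved in general by more than logarithmic factors, although particular sketches may need far fewer zones. On stationary streams, the same mechanism is within a quadratic loss of every algorithm for every predicate. For monotone homogeneous functions with worst-case sketches, independent perturbation of adversarial timestamps already suffices.

Two questions remain open. The first is whether Theorem 3 can preserve a large approximation ratio $\alpha$, as Theorem 2(b) does. The second is whether the $d$-fold update time can be avoided for sketches that cannot be merged.
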